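# On the Depth Dependence of the Scaling Laws of ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lazy regime, the loss of a neural network on a task with source exponent $\beta$ decays like $t^{-\beta}$. Bordelon, Atanasov and Pehlevan predicted that feature learning raises the exponent to $2\beta/(1+\beta)$ when $\beta<1$ and leaves it unchanged when $\beta>1$. We prove that this law fails for ReLU networks of every depth, already for the power-law targets on the circle on which it was tested. For $\beta<3/2$, gradient flow on a network of depth $L$ and arbitrary width cannot have an exponent above $L\beta/(3/2+(L-1)\beta)$. In particular, at every depth there are tasks on which feature learning is polynomially slower than lazy training. The bound is attained by networks with fixed knots. For threshold tasks with any $\beta<1$, we also determine the optimal exponent of fully trained networks. It is $L\beta/(2+(L-2)\beta)$, which agrees with the prediction only at depth four. Our main tool extends a finite element comparison of the ReLU and Hat bases to deep networks with arbitrary weights.

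## 1 Introduction

The loss of a neural network often decreases as a power of the training time [1]. In the lazy regime [2], the exponent can be read off from the neural tangent kernel (NTK) [3]. A basic problem is to determine how the exponent changes when the network learns its features.

Bordelon, Atanasov and Pehlevan [4] proposed an answer. From a solvable linear model, they predicted that a lazy exponent $\beta$ becomes

$$\chi_{\rm pred}(\beta)=\max\Big\{\beta,\ \frac{2\beta}{1+\beta}\Big\}.\tag{1}$$

They supported this with experiments on nonlinear networks fitting functions with power-law Fourier spectra on the circle. In this work, we settle whether (1) is the asymptotic law of gradient flow for ReLU networks on these tasks. It is not, at any depth.

Our starting point is the explanation of spectral bias given by Hong, Siegel, Tan and Xu [5]. They observed that a Hat function is a second difference of ReLUs and that the Hat basis has a well-conditioned mass matrix. Consequently, the weights needed to represent a function are measured by its second differences. Their analysis concerns a shallow network with fixed inner weights. We show that a suitable norm of the second differences is almost preserved by every layer of a deep network, whatever its weights. Fitting high frequencies therefore forces the weights to travel far, and they can only travel slowly once the loss is small.

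**Contributions**

1. We bound the high-frequency content of a deep ReLU network in terms of the operator norms of its weights, independently of the width.
2. We deduce limits on the scaling exponent which disprove (1) at every depth, for both $\beta<1$ and $\beta>1$. They cover the infinite-width limit of the maximal update parameterization. For shallow networks we disprove (1) in every dimension $d\ge2$.
3. We show that the limits on the circle are attained for all $L$ and $\beta$, from an initialization which does not depend on the target, when the knots are fixed.
4. We prove matching upper and lower bounds for fully trained networks on threshold tasks, for all $L$ and all $\beta\in(0,1)$.

## 2 Related Work

Scaling laws with feature learning have been studied in the linear model of [4], in teacher–student problems [6], and in quadratic models [7]. Our results do not contradict the analysis of the model in [4]. They concern its transfer to ReLU networks. Petrini et al. [8] argued that feature learning can worsen the exponent in the number of samples, which is a different quantity. Slow learning of high frequencies has been analyzed for shallow networks in [5, 9] and for linear approximation classes in [10].

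The closest rigorous lower bounds are those of Wojtowytsch and E [11], extended by Na and Yang [12]. We take from [11] the idea of combining slow growth of the weights with a lower bound on the approximation error. These works use the estimate $\|\theta(t)\|^2\lesssim t$ for shallow networks in high dimension, and their bounds are compatible with (1). We feed the decay of the loss back into the growth estimate and use sharp approximation bounds which hold at any depth.

The map $g\mapsto|g|$ is bounded on the Sobolev space $H^r$ for $0\le r<3/2$ by results of Bourdaud and Meyer [13] and Oswald [14]. Lemma 2 is a discrete endpoint version of this fact, with a logarithmic loss. The corresponding $L^1$ estimate is also classical [15]. Our convergence proofs adapt the entropy argument for mirror descent on measures [16] and the comparison of loss and norm for homogeneous networks due to Lyu and Li [17]. Divergence of the weights on an indicator target was studied in [18].

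## 3 Scaling Laws of Neural Networks

### 3.1 Notion of Task Difficulty

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A task consists of a probability measure $\mu$ on $\mathbb T$ and a target $y$. The loss of $f$ is

$$\mathcal E=\tfrac12\|f-y\|_{L^2(\mu)}^2 .$$

Unless stated otherwise, $\mu$ is uniform. We write $\hat f(k)$ for the Fourier coefficients and $\Pi_K$ for the projection onto the frequencies $|k|>K$.

The ReLU NTK on the circle has eigenvalues of order $k^{-2}$ [19, 20]. Accordingly, by lazy training we mean kernel gradient flow started from zero, with Fourier eigenvalues $\lambda_k\asymp(1+|k|)^{-2}$. A task has *source exponent* $\beta$ if its lazy loss is of order $t^{-\beta}$. We consider three families of tasks.

**Power-law target.** Following [4], let
$$y_\beta(x)=\sum_{k\ge1}k^{-\beta-1/2}\cos kx .$$

**Lacunary target.** Let
$$y_\beta^{\rm lac}(x)=\sum_{j\ge1}2^{-j\beta}\cos 2^jx .$$

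Both targets satisfy $\|\Pi_Ky\|\asymp K^{-\beta}$. Their lazy loss is $\frac12\sum_k|\hat y(k)|^2e^{-2\lambda_kt}\asymp t^{-\beta}$.

**Threshold task.** For $q>0$, let $y=\mathbf 1\{\cos x>0\}$ and $d\mu\propto|\cos x|^{q-1}dx$. The source exponent is $\beta=q/(q+1)$ (see Appendix A.5), which takes every value in $(0,1)$.

### 3.2 Feature Learning

Let $\sigma(z)=\max(z,0)$ and $X(x)=(\cos x,\sin x,1)$. A network of depth $L\ge2$ is

$$f_\theta(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1X(x))\big),\qquad\theta=(W_1,\dots,W_L).$$

Here $W_l:H_{l-1}\to H_l$ is a bounded operator, $H_0=\mathbb R^3$ and $H_L=\mathbb R$. Each hidden space is $H_l=L^2(\Omega_l)$ for a probability space $\Omega_l$ of neurons, and $\sigma$ acts pointwise. A layer of width $N$ corresponds to the uniform measure on $N$ points. Since $\sigma$ is homogeneous, such a layer can be identified with Euclidean $\mathbb R^N$.

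We write $\|W\|$ for the operator norm and measure changes of the parameters in the Hilbert–Schmidt norm:

$$\|\theta-\theta'\|^2=\sum_l\|W_l-W_l'\|_{\rm HS}^2 .\tag{2}$$

Gradient flow for (2) is training in the maximal update parameterization [21], the standard feature learning regime. For $L=2$ it is mean-field training. Under the usual Gaussian initialization of width $N$, all operator norms are at most $3$ with probability tending to one as $N\to\infty$. A fixed output multiplier, which sets the strength of feature learning, only rescales the target and the time.

## 4 Spectral Analysis of Deep Neural Networks

### 4.1 Preliminaries

Fix $B,\Lambda\ge1$. A *run* is a parameter curve with $\|W_l(0)\|\le B$ whose loss $\mathcal E(t)$ is nonincreasing and satisfies

$$\|\theta(t)-\theta(s)\|^2\le\Lambda\,(t-s)\,\mathcal E(s)\qquad\text{for all integers }0\le s<t.\tag{3}$$

For gradient flow, (3) follows from the energy identity $\dot{\mathcal E}=-\|\dot\theta\|^2$ and the Cauchy–Schwarz inequality. The same is true when the parameters are restricted to an affine subspace. A discrete method is covered if each step lowers the loss by at least $\|\theta(t+1)-\theta(t)\|^2/\Lambda$.

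Put $\rho(t)=B+\|\theta(t)-\theta(0)\|$, so that $\|W_l(t)\|\le\rho(t)$. In this section, constants may depend on $L$, $B$, $\Lambda$ and the task, but never on the widths.

We call $\chi_*$ a *speed limit* for a class of runs if, for every $\chi>\chi_*$ and $A>0$, there is a finite $T$ such that every run in the class satisfies

$$\mathcal E(t)>At^{-\chi}\quad\text{for some }t\in\{1,2,4,\dots\}\text{ with }t\le T.$$

The horizon $T$ does not depend on the width, and only finitely many times are involved. Hence, if the losses converge in probability at each time as the width grows, their limit is not $O(t^{-\chi})$.

Lemma 1 converts bounds on approximation into bounds on training. All proofs are in the appendix.

**Lemma 1.** *Suppose that $\mathcal E(t)\gtrsim\rho(t)^{-\alpha}$ uniformly over a class of runs, where $\alpha>0$. Then $\alpha/(\alpha+2)$ is a speed limit. Moreover, if one of these runs satisfies $\mathcal E(t)\lesssim t^{-\chi}$ with $0<\chi<1$, then it satisfies $\mathcal E(t)\gtrsim t^{-\alpha(1-\chi)/2}$ for $t\ge1$.*

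### 4.2 Spectral Bias for Arbitrary Weights

Theorem 1 is proved in Appendices A.1 and A.2 by following second differences through the layers.

**Theorem 1.** *Every network of depth $L$ satisfies, for $K\ge2$ and $k\ge1$,*

$$\|\Pi_Kf_\theta\|\le C_L\,\frac{(\log K)^{L-1/2}}{K^{3/2}}\prod_l\|W_l\|,\tag{4}$$

$$|\hat f_\theta(k)|\le\frac{C}{k^2}\prod_l\|W_l\|_{\rm HS}.\tag{5}$$

It is essential that (4) involves only operator norms. The Hilbert–Schmidt norm of a Gaussian hidden weight matrix grows like $\sqrt N$.

### 4.3 Speed Limits for ReLU Networks

For $0<\beta<r$, define

$$\chi_r(L,\beta)=\frac{L\beta}{r+(L-1)\beta}<1.$$

**Theorem 2.** *Let $L\ge2$.*

*(a) Suppose that $0<\beta<3/2$ and $\|\Pi_Ky\|\gtrsim K^{-\beta}$ for all $K\ge2$. Then $\chi_{3/2}(L,\beta)$ is a speed limit for all runs.*

*(b) Let $y=y_\beta^{\rm lac}$ with $0<\beta<2$. Then $\chi_2(L,\beta)$ is a speed limit for all runs with $\|W_l(0)\|_{\rm HS}\le B$.*

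When $L=2$, both weights have rank at most three, so the condition in (b) always holds after enlarging $B$. Comparing part (a) with (1) gives our main conclusion.

**Corollary 1.** *Train a ReLU network of depth $L\ge2$ on $y_\beta$ by gradient flow in the maximal update parameterization. If*
$$0<\beta<3/2\qquad\text{and}\qquad(L-2)\beta>L-3,$$
*then $\chi_{3/2}(L,\beta)<\chi_{\rm pred}(\beta)$. Thus no infinite-width limit of the loss is of the form $t^{-\chi_{\rm pred}(\beta)+o(1)}$. If in addition $\beta>\frac{2L-3}{2L-2}$, the speed limit is strictly smaller than the lazy exponent $\beta$.*

For every $L$, both ranges contain an open interval around $\beta=1$. The failure of (1) is also not confined to the circle.

**Theorem 3.** *Let $d\ge2$ and $0<\beta<1+2/d$. Consider bias-free ReLU networks of depth two with uniform inputs on $\mathbb S^{d-1}$. There is a target with source exponent $\beta$ for their NTK on which*
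$$\frac{2\beta}{1+\beta+2/d}$$
*is a speed limit. This is strictly smaller than $\chi_{\rm pred}(\beta)$.*

### 4.4 Discussion

The NTK has eigenvalues of order $k^{-2}$, while the ReLU mass matrix of [5] has eigenvalues of order $k^{-4}$. The NTK is larger because it contains derivatives of neurons with respect to their knots, which are step functions. A linearized network can use these with arbitrarily large coefficients. An actual neuron remains a ReLU however far its knot moves.

For example, $y_\beta$ lies in the reproducing kernel Hilbert space of the NTK when $1<\beta<3/2$, so the linearized network fits it with bounded parameters. By (4), an actual network needs unbounded weights. Thus the limit of long training time does not commute with the lazy limit.

## 5 Exact Exponents for Deep Neural Networks

### 5.1 Networks with Fixed Knots

We fix the knots, as in [5], but train the scale of every layer. Let $\Omega_1=\mathbb T\times\{\pm1\}$, with points $\omega=(\tau,s)$ and uniform probability measure $d\omega$. Set

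$$(W_1X)(\omega)=u(\omega)\,e_\tau\cdot X,\qquad e_\tau=\tfrac2{\sqrt5}\big(\cos\tau,\sin\tau,-\tfrac12\big).$$

For $L=2$, let $W_2\psi=\int s\,v\,\psi\,d\omega$. For $L\ge3$, take the remaining hidden spaces to be $\mathbb R^2$, put $n=(1,-1)^T/\sqrt2$, and let

$$W_2\psi=n\int s\,v\,\psi\,d\omega,\qquad W_l=g_l\,nn^T\ \ (2<l<L),\qquad W_L=g_L\,n^T.$$

The map $(u,v,g_3,\dots,g_L)\mapsto\theta$ is a linear isometry. Gradient flow in these variables, started from $u=v=1$ and $g_l=1$, is therefore a run with $\|W_l(0)\|_{\rm HS}=1$.

**Theorem 4.** *Let $(y,r)$ be $(y_\beta,3/2)$ or $(y_\beta^{\rm lac},2)$, with $0<\beta<r$. Then this run satisfies*
$$\mathcal E(t)=t^{-\chi_r(L,\beta)+o(1)}.$$

Thus both parts of Theorem 2 are sharp, and allowing the knots to move cannot improve the exponent.

### 5.2 Fully Trained Networks

On threshold tasks, the optimal exponent is attained with every weight trained.

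**Theorem 5.** *Consider the threshold task with source exponent $\beta\in(0,1)$. Let $L\ge2$ and*
$$\chi_{\rm thr}=\frac{L\beta}{2+(L-2)\beta}.$$

*(a) The exponent $\chi_{\rm thr}$ is a speed limit for all runs.*

*(b) Fix any finite widths, with at least two neurons in the first layer. There is a nonempty open set of initializations from which unconstrained gradient flow exists for all time and every solution satisfies $\mathcal E(t)\asymp t^{-\chi_{\rm thr}}$ as $t\to\infty$.*

The exponent $\chi_{\rm thr}$ equals the lazy exponent when $L=2$. It is below (1) for $L\le3$, equal to (1) for $L=4$, and above (1) for $L\ge5$. When $\beta=1/2$, the inputs are uniform and $\chi_{\rm thr}=\chi_{3/2}(L,1/2)$. In that case a fully trained network attains the bound of Theorem 2(a) at every depth.

## 6 Conclusion

We have shown that the law (1) fails for ReLU networks of every depth, and we have found the optimal exponents for three families of tasks:

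| Task | Range | Optimal exponent | Attained with |
|---|---|---|---|
| Power law | $0<\beta<3/2$ | $\dfrac{L\beta}{3/2+(L-1)\beta}$ | fixed knots |
| Lacunary (bounded initial HS norms) | $0<\beta<2$ | $\dfrac{L\beta}{2+(L-1)\beta}$ | fixed knots |
| Threshold | $0<\beta<1$ | $\dfrac{L\beta}{2+(L-2)\beta}$ | all weights trained |

The source exponent therefore does not determine the optimal exponent under feature learning, even when the depth is given.

Two questions remain open. Wide, fully trained networks with Gaussian initialization obey Theorems 2(a) and 5(a), but we have not shown that they attain these limits. Our results also do not cover stochastic or large-step training which violates (3).

## A Appendix

### A.1 Hierarchical finite element bases

Let $\mathcal D_j$ be the partition of $[0,2\pi]$ into $2^j$ equal cells. For a cell $Q=[a,b]$ with midpoint $m$, define

$${\rm Hat}_Q(x)=\frac{\sigma(x-a)-2\sigma(x-m)+\sigma(x-b)}{m-a},\qquad c_Q(g)=g(m)-\frac{g(a)+g(b)}2 .$$

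The piecewise linear interpolant of a periodic function $g$ on $\mathcal D_J$ has the Faber–Schauder expansion

$$g(0)+\sum_{j<J}\sum_{Q\in\mathcal D_j}c_Q(g)\,{\rm Hat}_Q .\tag{6}$$

For $J\ge1$, define the seminorm

$$N_J(g)^2=|g(0)|^2+\sum_{j<J}4^j\sum_{Q\in\mathcal D_j}|c_Q(g)|^2 .$$

We use the same definition when $g$ takes values in a Hilbert space.

**Lemma 2.** *If $g:\mathbb T\to L^2(\Omega)$ and $W$ is a bounded operator, then*
$$N_J(Wg)\le\|W\|\,N_J(g),\qquad N_J(\sigma(g))\le6J\,N_J(g).$$

*Proof.* The first inequality holds because $c_Q$ is linear. Since $N_J^2$ is a finite sum of squared $L^2(\Omega)$ norms, it suffices to prove the second for scalar $g$ and then integrate over $\Omega$.

For $I\in\mathcal D_j$, let $\delta_I$ be the increment of $g$ across $I$, and put $D_I=2^j\delta_I$. The two halves of a cell $Q$ have increments $\delta_Q/2\pm c_Q$, and $\delta_{[0,2\pi]}=0$. Hence

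$$D_I=\sum_{i<j}\sum_{Q\in\mathcal D_i}2^{i+1}c_Q\,\varepsilon_Q(I),$$

where $\varepsilon_Q(I)$ is $1$ if $I$ lies in the left half of $Q$, $-1$ if it lies in the right half, and $0$ otherwise.

Call a cell *crossing* if $g$ is positive at exactly one of its endpoints. Fix $1\le j\le J$ and list the crossing cells of $\mathcal D_j$ from left to right as $I_1,\dots,I_p$. By periodicity $p$ is even, and the numbers $D_{I_k}$ alternate in sign. Therefore

$$\sum_kD_{I_k}^2\le\sum_{k<p}(D_{I_k}-D_{I_{k+1}})^2 .$$

The expansion of each difference has at most $2j$ nonzero terms. For fixed $Q$, the sequence $\varepsilon_Q(I_k)$ follows the pattern $0,1,-1,0$, with entries possibly repeated or omitted. Its squared increments thus sum to at most $6$. The Cauchy–Schwarz inequality gives

$$\sum_kD_{I_k}^2\le2j\cdot6\sum_{i<j}\sum_{Q\in\mathcal D_i}4^{i+1}c_Q^2\le48j\,N_J(g)^2 .\tag{7}$$

Now let $Q\in\mathcal D_{j-1}$. If neither half of $Q$ is crossing, then $c_Q(\sigma(g))$ equals $c_Q(g)$ or $0$. Otherwise, let $I$ be a crossing half and $I'$ the other half. Since $\sigma$ is $1$-Lipschitz,

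$$|c_Q(\sigma(g))|\le\tfrac12(|\delta_I|+|\delta_{I'}|)\le|\delta_I|+|c_Q(g)|.$$

Thus $4^{j-1}c_Q(\sigma(g))^2\le\frac12D_I^2+2\cdot4^{j-1}c_Q(g)^2$. Summing over $Q$ and $j$ and using (7), we obtain

$$N_J(\sigma(g))^2\le\big(2+12J(J+1)\big)N_J(g)^2\le26J^2N_J(g)^2 .\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Write $f=f_\theta$ and $\Gamma=\prod_l\|W_l\|$. Since $|c_Q(X)|\lesssim4^{-j}$ for $Q\in\mathcal D_j$, we have $N_J(X)\lesssim1$. Lemma 2 then gives

$$N_J(f)\lesssim(6J)^{L-1}\Gamma .$$

Consider one level $h_j=\sum_{Q\in\mathcal D_j}c_Q{\rm Hat}_Q$ of the expansion (6) of $f$. We claim that

$$\|\Pi_Kh_j\|^2\lesssim K^{-3}\,4^j\sum_{Q\in\mathcal D_j}c_Q^2 .\tag{8}$$

The mass matrix of these Hat functions is $2^{-j}/3$ times the identity. This proves (8) when $2^j\ge K$.

Suppose instead that $2^j<K$. The second derivative of ${\rm Hat}_Q$ consists of three point masses of size $O(2^j)$. Since the Hat functions of one level are translates of each other,

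$$|\hat h_j(k)|\lesssim2^jk^{-2}\Big|\sum_Qc_Qe^{-ikm_Q}\Big|,$$

where $m_Q$ is the midpoint of $Q$. By the discrete Parseval identity, the square of the last factor sums to $2^j\sum_Qc_Q^2$ over any $2^j$ consecutive frequencies. Now (8) follows from $\sum_{i\ge0}2^j(K+i2^j)^{-4}\lesssim K^{-3}$.

The function $f$ is $\Gamma$-Lipschitz, so it differs from its interpolant by at most $2\pi\,2^{-J}\Gamma$. Summing the square roots of (8) over the levels, we get

$$\|\Pi_Kf\|\lesssim K^{-3/2}\sqrt J\,N_J(f)+2^{-J}\Gamma .$$

Taking $J=\lceil2\log_2K\rceil$ proves (4).

For (5), put $\Delta g(x)=g(x+\delta)-2g(x)+g(x-\delta)$. Convexity of $\sigma$ gives $\Delta\sigma(g)\ge\mathbf 1\{g>0\}\Delta g$ for scalar $g$. So the negative part of $\Delta\sigma(g)$ is at most that of $\Delta g$. Both functions have mean zero, and hence

$$\|\Delta\sigma(g)\|_{L^1}\le\|\Delta g\|_{L^1}.$$

For a layer $g:\mathbb T\to L^2(\Omega)$, let $V(g)$ be the $L^2(\Omega)$ norm of $\omega\mapsto\|\Delta g(\cdot,\omega)\|_{L^1}$. We have just shown that $V(\sigma(g))\le V(g)$. Writing a Hilbert–Schmidt operator as an integral operator and applying the Cauchy–Schwarz inequality gives $V(Wg)\le\|W\|_{\rm HS}V(g)$. Since $V(X)\lesssim\delta^2$,

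$$\|\Delta f\|_{L^1}\lesssim\delta^2\prod_l\|W_l\|_{\rm HS}.$$

For $\delta=\pi/k$, the $k$-th Fourier coefficient of $\Delta f$ is $-4\hat f(k)$. This proves (5). $\blacksquare$

### A.3 Proofs of Lemma 1 and Theorems 2 and 3

*Proof of Lemma 1.* We have $\mathcal E(0)\lesssim1$ because $|f_{\theta(0)}|\le\sqrt2B^L$. Suppose that $0<\chi<1$ and $\mathcal E(2^i)\le A2^{-i\chi}$ for $0\le i\le n$. By (3),

$$\rho(2^n)\le B+\sqrt{\Lambda\mathcal E(0)}+\sqrt{\Lambda A}\sum_{i<n}2^{i(1-\chi)/2}\le C\,2^{n(1-\chi)/2}.$$

It follows that

$$A2^{-n\chi}\ge\mathcal E(2^n)\ge c\,2^{-n\alpha(1-\chi)/2},\tag{9}$$

where $c>0$ does not depend on $n$ or on the run.

If $\chi>\alpha/(\alpha+2)$, then $\chi>\alpha(1-\chi)/2$, so (9) bounds $n$ uniformly. The case $\chi\ge1$ follows by decreasing $\chi$. This proves the speed limit. The last assertion follows from the right-hand inequality in (9) and the monotonicity of the loss. $\blacksquare$

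We will use the following observation several times.

**Lemma 3.** *Let $0<\beta<r$, $b>1$ and $\Gamma\ge1$. Suppose that $\sqrt{2\mathcal E}\ge cK^{-\beta}-C\Gamma K^{-r}$ for all $K\in\{b,b^2,\dots\}$. Then $\mathcal E\gtrsim\Gamma^{-2\beta/(r-\beta)}$.*

*Proof.* Choose the smallest such $K$ with $K^{r-\beta}\ge2C\Gamma/c$. Then $K\lesssim\Gamma^{1/(r-\beta)}$ and $\sqrt{2\mathcal E}\ge cK^{-\beta}/2$. $\blacksquare$

If the hypothesis of Lemma 3 holds with $\Gamma=\rho^L$, then Lemma 1 applies with $\alpha=2L\beta/(r-\beta)$. The resulting speed limit is $\alpha/(\alpha+2)=\chi_r(L,\beta)$.

*Proof of Theorem 2.* For (a), use $\sqrt{2\mathcal E}\ge\|\Pi_Ky\|-\|\Pi_Kf_\theta\|$. By (4), the hypothesis of Lemma 3 holds with $\Gamma=\rho^L$ for every $r\in(\beta,3/2)$. Given $\chi>\chi_{3/2}(L,\beta)$, choose such an $r$ with $\chi_r(L,\beta)<\chi$.

For (b), we have $\|W_l(t)\|_{\rm HS}\le\rho(t)$. For $K=2^j$, (5) gives

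$$\sqrt{2\mathcal E}\ge|\hat y(K)-\hat f_\theta(K)|\ge\tfrac12K^{-\beta}-C\rho^LK^{-2},$$

which is the hypothesis of Lemma 3 with $r=2$. $\blacksquare$

*Proof of Theorem 3.* We use three published facts about spherical harmonics of even degree $k\ge2$ on $\mathbb S^{d-1}$.

- They are eigenfunctions of the integral operator with kernel $\sigma(w\cdot x)$, with eigenvalue of absolute value $\asymp k^{-(d+2)/2}$ [22].
- Their eigenvalue for the NTK is $\asymp k^{-d}$ [23].
- There is such a harmonic $Y_k$ with $\|Y_k\|_{L^2}=1$ and $\|Y_k\|_{L^\infty}\lesssim\sqrt{\log k}$ [24].

Let $y=\sum_{j\ge1}2^{-j\beta d/2}Y_{2^j}$. By the second fact, its source exponent is $\beta$. For a network $f(x)=\int a(\omega)\sigma(w(\omega)\cdot x)\,d\omega$, the other two facts give

$$|\langle f,Y_k\rangle|\lesssim k^{-(d+2)/2}\sqrt{\log k}\int|a||w|\,d\omega\lesssim\rho^2k^{-(d+2)/2}\sqrt{\log k}.$$

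Use $\sqrt{2\mathcal E}\ge\langle y-f,Y_k\rangle$ with $k=2^j$, and put $K=k^{d/2}$. The hypothesis of Lemma 3 holds with $\Gamma=\rho^2$ for every $r\in(\beta,1+2/d)$. Letting $r$ increase to $1+2/d$ gives the stated speed limit. It is smaller than $2\beta/(1+\beta)$, and hence smaller than $\chi_{\rm pred}(\beta)$. $\blacksquare$

### A.4 Proof of Theorem 4

Since $n^T\sigma(nz)=z/2$, as long as $u>0$ the network is

$$f(x)=G\int uv\,s\,\phi(x-\tau)\,d\omega,\qquad G=\prod_{l=3}^Lg_l,\qquad\phi(x)=c_L\,\sigma\big(\cos x-\tfrac12\big),$$

where $c_L=2^{3-L}/\sqrt5$. We have $\hat\phi(1)>0$, and direct integration gives

$$\hat\phi(k)=\frac{c_L}{2\pi}\,\frac{\sin(k\pi/3)-\sqrt3\,k\cos(k\pi/3)}{k(k^2-1)},\qquad k\ge2 .$$

On each residue class modulo $6$, the numerator is a nonzero constant times $k-1$, $k$ or $k+1$. Thus $1/\hat\phi(k)$ is a quadratic polynomial on each class, and $|\hat\phi(k)|\asymp k^{-2}$.

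Put $\kappa=(r-\beta)/(2\beta)$. Convolutions and norms on $\mathbb T$ refer to the uniform probability measure.

**Lemma 4.** *For $0<\epsilon\le\mathcal E(0)$, there is a function $a$ on $\mathbb T$ with*
$$\|y-a*\phi\|^2\le\epsilon,\qquad\|a\|_{L^1}\lesssim\epsilon^{-\kappa},\qquad\|a\|_{L^\infty}\lesssim\epsilon^{-5/(4\beta)}.$$

*Proof.* It suffices to construct, for each $J\ge1$, a function $a$ with squared error $O(2^{-2J\beta})$, $L^1$ norm $O(2^{J(r-\beta)})$ and supremum norm $O(2^{5J/2})$. For the lacunary target, take

$$a(\tau)=\sum_{j=1}^J2^{-j\beta}\,\frac{\cos2^j\tau}{\hat\phi(2^j)}.$$

For $y_\beta$, let $\eta_j$ be the Hat function with nodes $2^{j-1},2^j,2^{j+1}$. The sum $\sum_{j=0}^J\eta_j$ takes values in $[0,1]$ and equals $1$ on $[1,2^J]$. Take $a=\operatorname{Re}\sum_{j=0}^JF_j$, where

$$F_j(\tau)=\sum_kb_ke^{ik\tau},\qquad b_k=\eta_j(k)\,k^{-\beta-1/2}/\hat\phi(k).$$

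The bounds on the error and the supremum norm are immediate.

Put $K=2^j$. There are $O(K)$ nonzero coefficients $b_k$, and they satisfy $|b_k|\lesssim K^{3/2-\beta}$ and $|b_{k+6}-b_k|\lesssim K^{1/2-\beta}$. Let $w(\tau)=1+K^2|1-e^{6i\tau}|^2$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|F_j\|_{L^1}^2\le\int w^{-1}\int w|F_j|^2\lesssim K^{-1}K^{4-2\beta}.$$

Since $\beta<3/2$, summing over $j$ gives $\|a\|_{L^1}\lesssim2^{J(3/2-\beta)}$. $\blacksquare$

**The flow.** Let $e=y-f$ and $R(\omega)=s\langle e,\phi(\cdot-\tau)\rangle$. The gradient flow is

$$\dot u=GvR,\qquad\dot v=GuR,\qquad\dot g_l=\Big(\prod_{i\ne l}g_i\Big)\int uvR\,d\omega .$$

This is a smooth differential equation with $u,v\in L^\infty$. By uniqueness, $u=v$ and all $g_l$ are equal.

The energy identity bounds $G$ on bounded time intervals, and $R$ is uniformly bounded. Hence $u=\exp\int_0^tGR\,dt'$ remains positive and bounded on such intervals, and the solution is global.

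Put $m=u^2$ and $M=\int m\,d\omega$. Since $R$ is odd in $s$, we have $m(\tau,1)m(\tau,-1)=1$, and so $M\ge1$. Moreover,

$$\partial_t\log m=2GR,\qquad\dot M=2\langle e,f\rangle=\frac d{dt}g_l^2 .$$

Thus $G=M^{(L-2)/2}$.

It follows that $|\hat f(k)|\lesssim M^{L/2}k^{-2}$, and hence $\|\Pi_Kf\|\lesssim M^{L/2}K^{-3/2}$. As in the proof of Theorem 2, Lemma 3 gives, for either target,

$$M^{L/2}\gtrsim\mathcal E^{-\kappa},\qquad G\gtrsim\mathcal E^{-\kappa(1-2/L)}.\tag{10}$$

**A potential function.** Take $a$ from Lemma 4 and set $\nu(\tau,s)=1+2\sigma(s\,a(\tau))$. Then $\int\nu\,s\,\phi(\cdot-\tau)\,d\omega=a*\phi$, and the mass of $\nu$ is $\bar\nu=1+\|a\|_{L^1}$. Define

$$\Phi=\int\nu\log m\,d\omega-\frac2L\big(M^{L/2}-1\big).$$

We have $\Phi(0)=0$ and

$$\dot\Phi=2G\langle e,a*\phi-f\rangle\ge G\big(\|e\|^2-\|y-a*\phi\|^2\big)\ge G(2\mathcal E-\epsilon).\tag{11}$$

On the other hand, Jensen's inequality and $\log z\le z-1$ give

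$$\int\nu\log m\,d\omega\le\bar\nu\log\frac{\|\nu\|_{L^\infty}M}{\bar\nu}\le\bar\nu\log\|\nu\|_{L^\infty}+M-1 .$$

Bernoulli's inequality gives $M-1\le\frac2L(M^{L/2}-1)$. Therefore, at all times,

$$\Phi\le C\epsilon^{-\kappa}\log(2+1/\epsilon).\tag{12}$$

**The rate.** Let $t_\epsilon$ be the first time at which $\mathcal E\le\epsilon$. Before this time, (11) gives $\dot\Phi\ge G\epsilon\ge\epsilon$, so $t_\epsilon$ is finite by (12).

Between $t_{2\epsilon}$ and $t_\epsilon$, (10) gives $G\gtrsim\epsilon^{-\kappa(1-2/L)}$. Since $\Phi(t_{2\epsilon})\ge0$, (11) and (12) imply

$$t_\epsilon-t_{2\epsilon}\lesssim\epsilon^{-1-2\kappa/L}\log(2+1/\epsilon).$$

We have $1+2\kappa/L=1/\chi_r$, where $\chi_r=\chi_r(L,\beta)$. Summing over dyadic values of $\epsilon$ gives $\mathcal E(t)\lesssim(\log t/t)^{\chi_r}$ for $t\ge2$.

Finally, $M\le\rho^2$, so (10) gives the hypothesis of Lemma 1 with $\alpha=L/\kappa$. Applying the last part of that lemma with every $\chi\in(0,\chi_r)$ yields $\mathcal E(t)\ge t^{-\chi_r-o(1)}$. $\blacksquare$

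### A.5 Proof of Theorem 5

Suppose that $f$ oscillates by at most $1/2$ on the interval of radius $h\le1$ around a jump of $y$. Then $|f-y|\ge1/4$ on one half of this interval, so

$$\|f-y\|_{L^2(\mu)}^2\gtrsim h^q .\tag{13}$$

**The source exponent.** The norm $\|\cdot\|_{\mathcal H}$ associated with the lazy kernel is equivalent to the $H^1(\mathbb T)$ norm. Let $\ell_i$ be the eigenvalues of the kernel on $L^2(\mu)$, and let $y_i$ be the corresponding coefficients of $y$. Then

$$F(t):=\sum_i\frac{y_i^2}{1+t\ell_i}=\min_f\Big(\|f-y\|_{L^2(\mu)}^2+t^{-1}\|f\|_{\mathcal H}^2\Big).$$

For $t\ge1$, put $h=t^{-1/(q+1)}$ and $\beta=q/(q+1)$. Replacing each jump by a ramp of width $h$ shows that $F(t)\lesssim h^q+(th)^{-1}\lesssim t^{-\beta}$. Conversely, any $f$ either has $\|f'\|^2\gtrsim1/h$ or satisfies (13). Thus $F(t)\asymp t^{-\beta}$.

For $z\ge0$ and $A\ge1$, we have

$$e^{-2z}\le\frac1{1+z},\qquad\frac1{1+Az}\le e^2e^{-2z}+\frac2{A(1+z)}.$$

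Hence

$$e^{-2}\Big(F(At)-\frac2AF(t)\Big)\le\sum_iy_i^2e^{-2t\ell_i}\le F(t).$$

Since $\beta<1$, a large fixed $A$ shows that the lazy loss is of order $t^{-\beta}$.

**Part (a).** The network is $\rho^L$-Lipschitz. By (13) with $h=\rho^{-L}/4$, we have $\mathcal E\gtrsim\rho^{-Lq}$. Lemma 1 gives the speed limit $Lq/(Lq+2)=\chi_{\rm thr}$.

**Part (b).** It suffices to treat the widths $2,1,\dots,1$. Additional neurons can be made inactive by open conditions, namely negative preactivations in the first layer and negative incoming weights in later layers. Their weights then have zero gradient and do not affect the remaining ones.

*Step 1: coordinates.* Let $w_1,w_2\in\mathbb R^3$ be the first-layer weights, $(v_1,-v_2)$ the second-layer weights, and $g_3,\dots,g_L$ the remaining scalars. Put $G=\prod_lg_l$ and $\xi_i=Gv_iw_i$. Write

$$U=\tfrac12(\xi_1+\xi_2)\cdot X=S\cos x+b_0+b_1\sin x,\qquad P=(\xi_1-\xi_2)\cdot X,$$

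$$h=\frac{1+|b_0|+|b_1|}S,\qquad p=\|P-1\|_{L^\infty}.$$

For a small constant $\delta>0$, let $\mathcal O$ be the open set on which $v_i,g_l,S>0$ and $h,p<\delta$.

On $\mathcal O$ we have $P>0$. All preactivations after the first layer are therefore nonnegative, and

$$f=\sigma(U+P/2)-\sigma(U-P/2),\qquad0\le f\le P.$$

The functions $U\pm P/2$ have finitely many zeros, so $\mathcal E$ is $C^1$ on $\mathcal O$ by dominated convergence. Since $P-1$ is a trigonometric polynomial of degree one, $P'=O(p)$.

*Step 2: the size of the loss.* We claim that

$$\mathcal E\asymp h^q+p^2\qquad\text{on }\mathcal O.\tag{14}$$

Let $Z$ be the set of points within distance $2h$ of $\pm\pi/2$. Outside $Z$ we have $|\cos x|\ge h$. There $|U|\ge1$ and $U$ has the sign of $\cos x$, so $f=Py$. This gives the upper bound. It also gives $\mathcal E\gtrsim p^2$, by equivalence of norms for trigonometric polynomials of degree one on $\{\cos x\ge1/2\}$.

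Put $b=|b_0|+|b_1|$. The function $f$ is $O(S)$-Lipschitz, so (13) gives $\mathcal E\gtrsim S^{-q}$. If $b\le4$, this is of order $h^q$.

If $b>4$, then $|U|=b$ at one of the two jumps. Since $|U'|\le2S$, we have $|U|>2$ within distance $b/(4S)\ge h/5$ of that jump. On this interval $f\equiv0$ or $f\equiv P$, and again $\mathcal E\gtrsim h^q$. This proves (14).

*Step 3: a descent direction.* Consider the variation

$$\dot U=S\cos x,\qquad\dot P=\tfrac q2(1-P).$$

Outside $Z$ it gives $\dot f=-\frac q2(f-y)$. This region thus contributes $-q$ times its share of the loss to $\dot{\mathcal E}$.

On a component of $Z$, let $z\in[-2h,2h]$ be the signed distance to the jump, so that $\cos x=\sin z$. The density of $\mu$ is a constant times $|z|^{q-1}(1+O(h^2))$.

Let $I=\{|U|<P/2\}$ in this component. Since $\partial_zU=S(1+O(h))$, the set $I$ has length $O(1/S)$. On $I$,

$$\partial_zf=S(1+O(h)),\qquad\dot f=S\sin z+O(p).$$

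Off $I$, both $\partial_zf$ and $\dot f$ are $O(p)$. Hence, almost everywhere,

$$\dot f=z\,\partial_zf+O(p)+O(Sh|z|)\mathbf 1_I .$$

Integrated against $|z|^{q-1}$, the error terms contribute $O(h^q(p+h))$. The same bound covers the error in the density, since $\int|z\,\partial_zf|\,|z|^{q-1}dz\lesssim h^q$. Integration by parts on each side of zero gives

$$\int_{-2h}^{2h}(f-y)\,z\,\partial_zf\,|z|^{q-1}dz=-\frac q2\int_{-2h}^{2h}(f-y)^2|z|^{q-1}dz+O(h^qp^2).$$

There is no boundary term at zero because $q>0$. Adding all contributions and using (14), we find that the variation of the loss is

$$\dot{\mathcal E}=-q\,\mathcal E\,\big(1+O(h+p)\big).\tag{15}$$

We now realize this variation in parameter space. By homogeneity, the direction $\theta/L$ produces $(\dot U,\dot P)=(U,P)$. The remaining change required in each $\xi_i$ is $O(1+b)=O(Sh)$.

Since $|\xi_i|\ge S/2$, this change is produced by a variation of $w_i$ of size $O(Sh)/(Gv_i)=O(h)|w_i|$. So (15) is attained by a direction of norm at most $(1+O(h))\|\theta\|/L$. With $\gamma=\min(1/2,1/q)$, (14) and (15) give

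$$\|\theta\|\,\|\nabla\mathcal E\|\ge Lq\,\mathcal E\,(1-C\mathcal E^\gamma)\qquad\text{on }\mathcal O.\tag{16}$$

*Step 4: the flow.* Start at any point of $\mathcal O$ with sufficiently small loss. Such points form a nonempty open set, as one sees by taking $P=1$, $b=0$ and $S$ large. Local solutions exist because $\mathcal E$ is $C^1$.

No solution leaves $\mathcal O$ in finite time. Indeed, the energy identity shows that $\theta$ would have a finite limit at the exit time. By (14), $h$ and $p$ stay below $\delta/2$. Also $|\xi_i|\ge S/2\ge1/(2\delta)$, so no $v_i$ or $g_l$ can vanish in the limit. The limit therefore lies in $\mathcal O$, and the solution continues.

Along the flow, (16) yields

$$\frac d{dt}\log\|\theta\|\le\frac{\|\nabla\mathcal E\|^2}{\|\theta\|\,\|\nabla\mathcal E\|}\le-\frac{1+2C\mathcal E^\gamma}{Lq\,\mathcal E}\,\frac{d\mathcal E}{dt}.$$

Integrating gives $\|\theta\|\lesssim\mathcal E^{-1/(Lq)}$, with a constant depending on the initialization. Substituting this into (16), we obtain

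$$-\frac{d\mathcal E}{dt}=\|\nabla\mathcal E\|^2\gtrsim\mathcal E^{2+2/(Lq)}.$$

Hence $\mathcal E(t)\lesssim t^{-Lq/(Lq+2)}=t^{-\chi_{\rm thr}}$. The last part of Lemma 1, with $\alpha=Lq$, gives the matching lower bound. $\blacksquare$
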